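\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bT}{\beta_{\mathrm{TTP}}}
\newcommand{\bM}{\beta_{\mathrm{MMD}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Can Historical Controls Reduce the Type-II Error\\ of a Distributional Test?}
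\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Historical controls pose no risk to the Type-I error of a randomized trial if they only help to choose the statistic of a permutation test. Yang, Liu and Evans (2026) use this idea in a distributional test-then-pool (TTP) procedure and give conditions for its consistency. Consistency does not show that borrowing helps, since the test that ignores the historical sample is consistent too.

We measure a valid test by its regret, the logarithm of the ratio between its Type-II error and that of the best valid test that knows the alternative. For log-likelihood ratios in a H\"older ball of smoothness $s\ne d/2$ on $[0,1]^d$, we find the minimax regret up to constant factors and an additive $\log m$. The result covers $m$ current controls, $n\ge m$ treated units, any number $\ell$ of historical controls and any bound on their Hellinger drift. For $s>d/2$, the regret is of order $\sqrt m$ without borrowing, and it is of smaller order exactly when $\ell/\sqrt m\to\infty$ and the drift vanishes. With proportional sample sizes and no drift it falls to $m^{d/(2s+d)}$, and achieving this costs a factor $\sqrt{\log m}$ under unrestricted drift. A permutation test that never pools attains these rates. Equivalence TTP behaves differently. Take a fixed kernel, proportional sample sizes, no drift, and fixed mutually absolutely continuous arms outside an explicit exceptional class. Then, for every choice of equivalence radius, its Type-II error is asymptotically at least that of the kernel test without fusion. It is exponentially larger once the radius reaches an explicit threshold.
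\end{abstract}

\section{Introduction}
\label{sec:intro}

A randomized trial with a small control arm can easily miss a real treatment effect. Controls from earlier studies are an attractive supplement, although their outcome distribution may have drifted. Test-then-pool (TTP) procedures \citep{viele} compare the two control groups and merge them if they look alike. \citet{li} proposed to base this decision on an equivalence test.

Control of the Type-I error under every drift restricts what borrowing can achieve. When a uniformly most powerful test exists, it rules out any gain \citep{kopp}. There is no such test for a general difference between distributions, and external data can then be used to choose the statistic of a permutation test \citep{ren}. \citet{yang} develop this approach with the maximum mean discrepancy (MMD). They combine an MMD equivalence test with a partial permutation or partial bootstrap test, and they advise a small equivalence radius in order to gain power.

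Their power guarantee is consistency at fixed alternatives. At such alternatives, however, the MMD test without fusion already has the best possible exponential rate of decay of the Type-II error \citep{zhu}. Any benefit of borrowing must therefore appear in the lower-order terms of the log Type-II error. This leaves open how large the benefit can be, how many historical controls it takes, and whether TTP obtains it.

In this paper, we answer these questions. The answers come from the way in which a Type-II error occurs. A good test misses a fixed effect mainly when both trial arms happen to resemble a distribution $R$ that lies between them. The historical sample takes no part in this accident and still resembles the true control distribution. Its \emph{disagreement} with the trial thus reveals the likelihood ratio of the two arms. A fusion test with a small radius sees the same disagreement and discards the historical sample.

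Let $m\le n$ and $\ell$ be the sizes of the current control, treatment and historical samples. Our contributions are as follows.
\begin{itemize}
\item A lower bound on the Type-II error of every valid test, for log-likelihood ratios of H\"older smoothness $s\ne d/2$ on $[0,1]^d$ (Theorem~\ref{thm:lower}). Improving the minimax rate requires $\ell\gg\sqrt m$ if $s>d/2$, and $\min(\ell,n)\gg m$ if $s<d/2$.
\item A partial permutation test that is valid in finite samples and, for known $s$ and a known bound on the Hellinger drift, matches this lower bound up to constants and an additive $\log m$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}).
\item The price of not knowing the drift (Theorem~\ref{thm:price}), which is sharp up to constants for $s>d/2$ and proportional sample sizes.
\item A proof that no choice of radius makes equivalence TTP asymptotically better than testing without fusion, even with perfectly matched controls (Theorem~\ref{thm:ttp}). This holds for a fixed kernel, fixed sample ratios, and fixed mutually absolutely continuous arms satisfying a non-alignment condition. Any two distinct normal distributions qualify.
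\end{itemize}

Section~\ref{sec:background} reviews the setting and earlier work. Section~\ref{sec:limits} gives the minimax results, and Section~\ref{sec:ttp} treats equivalence TTP. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Background}
\label{sec:background}

We observe independent current controls $Z_1,\dots,Z_m\sim Q_c$, treated outcomes $Z_{m+1},\dots,Z_N\sim Q_t$ and historical controls $H_1,\dots,H_\ell\sim Q_h$. Here $N=m+n$, $2\le m\le n$ and $\ell\ge0$. Their empirical distributions are $Q_c^m$, $Q_t^n$ and $Q_h^\ell$. We write $\lambda=n/N\in[1/2,1)$ and $Qg=\int g\,dQ$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line. Outside Section~\ref{sec:ttp} and its proofs, they depend only on $\alpha$, $s$ and $d$.

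\subsection{Valid tests and partial permutation}

A test $\phi$ is a function of the three samples with values in $[0,1]$. It is \emph{valid} if $\E\phi\le\alpha$ whenever $Q_c=Q_t$, for every $Q_h$. Its Type-II error at $\mathbf Q=(Q_c,Q_h,Q_t)$ is $\beta(\phi,\mathbf Q)=\E_{\mathbf Q}(1-\phi)$.

Let $\Pr^\pi$ and $\E^\pi$ refer to a uniformly random permutation of $Z_1,\dots,Z_N$, with all observed values held fixed. A test with $\E^\pi\phi\le\alpha$ for all data is valid by exchangeability. Following \citet{yang}, we call it a partial permutation test, since the historical sample is not permuted. For a function $g$, let $\bar g=N^{-1}\sum_i g(Z_i)$ and
\begin{equation}
S(g)=\frac{mn}{N}\big(Q_t^ng-Q_c^mg\big)=-\sum_{i=1}^m\{g(Z_i)-\bar g\},
\qquad
\|g\|_Z^2=\frac1N\sum_{i=1}^N\{g(Z_i)-\bar g\}^2 .
\label{eq:S}
\end{equation}
Let $q_a(g)=\inf\{t:\Pr^\pi(S(g)>t)\le a\}$ be the permutation critical value at level $a$.

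\subsection{Equivalence TTP}
\label{sec:ttpdef}

For a bounded characteristic kernel $k$, let $\xi_Q=\int k(\cdot,x)\,dQ(x)$. The MMD is $D(P,Q)=\|\xi_P-\xi_Q\|$, in the norm of the reproducing kernel Hilbert space. Given a radius $\theta$, the procedure of \citet{yang} merges the controls if $\theta-D(Q_c^m,Q_h^\ell)$ exceeds a bootstrap quantile of $D(Q_c^m,Q_c)+D(Q_h^\ell,Q_h)$. If it does not merge, it runs the level-$\alpha$ permutation test based on $D(Q_c^m,Q_t^n)$, which we call the \emph{MMD test}.

If it merges, it forms $Q_f^{m+\ell}=\gamma Q_c^m+(1-\gamma)Q_h^\ell$ with $\gamma=m/(m+\ell)$, and runs one of two tests. The partial permutation test rejects for large $D^2(Q_f^{m+\ell},Q_t^n)$, calibrated under $\Pr^\pi$. The partial bootstrap test rejects for large
\[
\Delta=\sqrt n\,\big\{D^2(Q_f^{m+\ell},Q_t^n)-D^2(Q_f^{m+\ell},Q_c^m)\big\},
\]
calibrated by resampling both trial arms from $Q_c^m$ and the historical arm from $Q_h^\ell$.

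\subsection{Existing results on the Type-II error}

Comparing tests by their Type-II error at a fixed level and alternative goes back to \citet{hodges}. For simple hypotheses, the term of order $\sqrt n$ in its logarithm is due to \citet{strassen}. \citet{zhu} find the optimal leading term for two-sample testing. On a finite alphabet with equal arms, \citet{harsha} find the $\sqrt n$ term for a family of divergence tests. It involves a chi-squared quantile that diverges with the size of the alphabet. Neither paper has a third sample.

Three samples appear in classification with training data. \citet{zhou} show that one of the two training samples is useless at second order, in the regime where the uniformly controlled error is exponentially small and the other error is constant. We study the opposite regime and reach the opposite conclusion. With a known null distribution, \citet{bell} and \citet{boroumand} use training data to orient a test, in parametric models and on finite alphabets respectively. Our test shares this idea. \citet{gerber} find the sample sizes needed for constant error probabilities in nonparametric three-sample problems. These works do not give the dependence of the log Type-II error on smoothness, historical sample size and drift.

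\subsection{Warm-up: a known alternative}

Suppose that $dQ_t/dQ_c\propto e^f$ for a real-valued $f$, and define $R$ by $dR\propto e^{\lambda f}dQ_c$. Then
\begin{equation}
\frac{dQ_c}{dR}=\frac{e^{-\lambda f}}{Re^{-\lambda f}},\qquad
\frac{dQ_t}{dR}=\frac{e^{(1-\lambda)f}}{Re^{(1-\lambda)f}} .
\label{eq:tilt}
\end{equation}
Let $\Pr_0$ and $\E_0$ refer to the null configuration $(R,Q_h,R)$. Multiplying the densities in \eqref{eq:tilt} gives
\begin{equation}
\beta(\phi,\mathbf Q)=e^{-I}\,\E_0\big[(1-\phi)e^{S(f)}\big],
\qquad I=m\log Re^{-\lambda f}+n\log Re^{(1-\lambda)f}.
\label{eq:com}
\end{equation}
Under $\Pr_0$, the statistic $S(g)$ has mean zero and variance $\sigma^2(g)=m\lambda\Var_R g$.

Let $\beta^*(\mathbf Q)$ be the infimum of $\beta(\phi,\mathbf Q)$ over valid tests. It depends on neither $Q_h$ nor $\ell$, because a valid test stays valid when averaged over a historical sample with a given law. The following is a permutation version of Strassen's expansion.

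\begin{proposition}[Oracle Type-II error]
\label{prop:oracle}
If $\|f\|_\infty\le1$, then
\[
-I+z\sigma(f)-\tfrac12\log m-C\;\le\;\log\beta^*(\mathbf Q)\;\le\;-I+z\sigma(f)+C .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:oracle}. The upper bound is attained by the permutation test based on $S(f)$. The role of the historical sample is therefore to supply $f$. By \eqref{eq:com}, it has to do so under $\Pr_0$. There the pooled trial sample follows $R$, and $\log(dQ_h/dR)$ equals $-\lambda f$ plus a constant when $Q_h=Q_c$.

\section{Limits of borrowing}
\label{sec:limits}

In this section, outcomes lie in $[0,1]^d$. Let $\underline s$ be the largest integer strictly below $s>0$. Let $\cF$ contain the functions whose partial derivatives of orders $0,\dots,\underline s$ are bounded by $1$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-H\"older with constant $1$. We normalize the Hellinger distance $\Hel$ to take values in $[0,1]$. For $\delta\in[0,1]$, define
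\[
\cP(\delta)=\big\{\mathbf Q:\ dQ_t/dQ_c\propto e^f\text{ for some }f\in\cF,\ \ \Hel(Q_h,Q_c)\le\delta\big\}.
\]
Only the treatment effect is assumed smooth. The distribution $Q_c$ is arbitrary, and $\delta=1$ leaves $Q_h$ unrestricted. The \emph{regret} of a test and the minimax regret are
\[
\cR(\phi,\delta)=\sup_{\mathbf Q\in\cP(\delta)}\log\frac{\beta(\phi,\mathbf Q)}{\beta^*(\mathbf Q)},
\qquad
\cR^*(\delta)=\inf_{\phi\text{ valid}}\cR(\phi,\delta).
\]
This is a competitive criterion in the sense of \citet{feder}. The bound $\delta$ applies only to alternatives. Validity is always required for every $Q_h$.

To state the rates, put $p=d/s$, $\ell_*=\min(\ell,n)$, $u_m=m^{-1/(2+p)}$ and
\begin{equation}
\varepsilon_0=\min\Big\{1,\Big(\frac{m+\ell_*}{\ell_*^2}\Big)^{1/(2+p)}\Big\},
\qquad \varepsilon_\delta=\max(\varepsilon_0,\delta),
\label{eq:eps}
\end{equation}
with $\varepsilon_0=1$ if $\ell=0$. Finally, for $u\ge0$ let
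\begin{equation}
\Gamma(u)=
\begin{cases}
\min\{mu^2,\ \sqrt m\,u^{1-p/2}\}, & s>d/2,\\
\min\{mu^2,\ m^{p/(2+p)}\}, & s<d/2.
\end{cases}
\label{eq:Gamma}
\end{equation}
In both cases the two terms cross at $u_m$. The function $\Gamma$ is nondecreasing, and $\Gamma(u)/u^2$ is nonincreasing. One can read $\varepsilon_\delta$ as the accuracy with which the historical sample reveals $f$, and $\Gamma(u)$ as the cost of knowing $f$ only to accuracy $u$.

\subsection{Lower bound}

\begin{theorem}[Lower bound for all valid tests]
\label{thm:lower}
Let $s\ne d/2$, $2\le m\le n$, $\ell\ge0$ and $\delta\in[0,1]$. Every valid test satisfies
\[
\cR(\phi,\delta)\ge c\,\Gamma(\varepsilon_\delta)-C .
\]
\end{theorem}

The proof is in Appendix~\ref{pf:lower}.

\begin{remark}[Effective historical sample size]
The accuracy $\varepsilon_0$ is the usual rate for estimating an $s$-smooth function from $\ell_*^2/(m+\ell_*)$ observations. This is far fewer than $\ell$ when $\ell\ll m$. The reason is that a Type-II error is itself a rare event, so a misleading historical sample cannot be neglected merely because it is unlikely.
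\end{remark}

\subsection{Causality test: guided partial permutation}

Our test estimates $f$ by comparing the historical sample with the \emph{unlabelled} trial sample. We use the least-squares density-ratio criterion of \citet{kanamori}. All nets below are subsets of the set they cover, in the supremum norm.

If $\varepsilon_0=1$, set $\hat f=0$. Otherwise, let $\cV$ consist of the functions $e^{a-\lambda g}$, where $a$ and $g$ range over minimal $\varepsilon_0$-nets of $[-1,1]$ and $\cF$. Let $\hat v=e^{\hat a-\lambda\hat f}$ minimize
\begin{equation}
\mathcal L(v)=\frac1N\sum_{i=1}^N v(Z_i)^2-\frac2\ell\sum_{j=1}^\ell v(H_j)
\label{eq:loss}
\end{equation}
over $\cV$, with ties broken in a fixed order.

A second component protects against errors in $\hat f$. Let $j_*$ be the smallest integer with $2^{-j_*}\le u_m$. Choose nested $2^{-j}$-nets $\cG_0\subset\dots\subset\cG_{j_*}$ of $\cF$ with $\log|\cG_j|\le C2^{jp}$. These exist by fact (F4) in Appendix~\ref{app:tools}. Algorithm~\ref{alg} combines the two components.

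\begin{algorithm}[ht]
\caption{Guided partial permutation test $\phi_\tau$.}
\label{alg}
\begin{algorithmic}[1]
\Require The three samples, the level $\alpha$, the smoothness $s$, and $\tau\in(0,1]$.
\State Set $\eta=\alpha\tau/2$ and $x_j=\log(2^{j+1}|\cG_j|^2/\eta)$ for $0\le j\le j_*$.
\State Reject if $S(g-g')>\sqrt{2mx_j}\,\|g-g'\|_Z+2x_j$ for some $j\le j_*$ and $g,g'\in\cG_j$.
\State Compute $\hat f$, and reject if $S(\hat f)>q_{\alpha-\eta}(\hat f)$.
\State Otherwise, do not reject.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity and regret of guided partial permutation]
\label{thm:upper}
The test $\phi_\tau$ is valid. Let $s\ne d/2$ and $\tau_0=\max(\varepsilon_0,m^{-1/2})$. For all $\tau\in[\tau_0,1]$ and $\delta\in[0,1]$,
\[
\cR(\phi_\tau,\delta)\le C\Big\{\Gamma(\varepsilon_\delta)+\tau\sqrt m+\varepsilon_\delta\sqrt{m\log(1/\tau)}+\log m\Big\}.
\]
\end{theorem}

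The proof is in Appendix~\ref{pf:upper}.

\subsection{The overall rate}

Choosing $\tau=\max(\varepsilon_\delta,m^{-1/2})$ closes the gap between the two theorems.

\begin{corollary}[Minimax regret]
\label{cor:rate}
Let $s\ne d/2$, $2\le m\le n$, $\ell\ge0$ and $\delta\in[0,1]$. Then
\[
c\,\Gamma(\varepsilon_\delta)-C\le\cR^*(\delta)\le C\{\Gamma(\varepsilon_\delta)+\log m\}.
\]
Let $m\to\infty$, with $n$, $\ell$ and $\delta$ depending on $m$.
\begin{enumerate}
\item If $s>d/2$, the minimax regret for $\ell=0$ is of order $\sqrt m$. It is $o(\sqrt m)$ if and only if $\ell/\sqrt m\to\infty$ and $\delta\to0$.
\item If $s<d/2$, the minimax regret for $\ell=0$ is of order $m^{d/(2s+d)}$. It is of smaller order if and only if $\ell_*/m\to\infty$ and $\delta=o(m^{-s/(2s+d)})$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{pf:rate}, and Table~\ref{tab} lists the rates without drift. For smooth effects, a historical sample that is a vanishing fraction of the control arm can already improve the rate. For rough effects, no amount of historical data improves the rate in a balanced trial.

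\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & $s>d/2$ & $s<d/2$\\
\midrule
$\ell_*\le\sqrt m$ & $\sqrt m$ & $m^{d/(2s+d)}$\\[2pt]
$\sqrt m\le\ell_*\le m$ & $\sqrt m\,(\sqrt m/\ell_*)^{(2s-d)/(2s+d)}$ & $m^{d/(2s+d)}$\\[2pt]
$\ell_*\ge m$ & $m\,\ell_*^{-2s/(2s+d)}$ & $m\,\ell_*^{-2s/(2s+d)}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax regret $\cR^*(0)$, up to an additive $\log m$.}
\label{tab}
\end{table}

\subsection{Choosing the tuning parameter under unknown drift}

The choice $\tau=\tau_0$ does not require knowledge of $\delta$. Compared with Corollary~\ref{cor:rate}, it adds a term $\delta\sqrt{m\log(1/\tau_0)}$ to the regret. Every test that gains from matched controls must pay a term of this form.

\begin{theorem}[Price of borrowing]
\label{thm:price}
For every $s>0$ there is $c>0$ with the following property. If $m^{-1/2}\log m\le\tau\le c$ and a valid test satisfies $\cR(\phi,0)\le\tau\sqrt m$, then
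\[
\cR(\phi,\delta)\ge c\,\delta\sqrt{m\log(1/\tau)}\qquad\text{for all }\delta\in[\sqrt\tau,1].
\]
\end{theorem}

The proof is in Appendix~\ref{pf:price}.

\begin{remark}[Proportional sample sizes]
\label{rem:prop}
Let $s>d/2$ and $m\asymp n\asymp\ell$. Theorem~\ref{thm:upper} gives, simultaneously for all $\delta$,
\[
\cR(\phi_{\tau_0},\delta)\lesssim m^{d/(2s+d)}+\sqrt m\,\delta^{1-d/(2s)}+\delta\sqrt{m\log m}.
\]
For large $m$, this whole curve is optimal up to constants among tests that are rate-optimal at $\delta=0$. The first two terms are necessary by Theorem~\ref{thm:lower}. For the third, apply Theorem~\ref{thm:price} with $\tau\asymp m^{d/(2s+d)-1/2}$, and note that the second term dominates it when $\delta<\sqrt\tau$. In particular, the regret under unrestricted drift rises from $\sqrt m$ to $\sqrt{m\log m}$.
\end{remark}

\section{Comparison with equivalence TTP}
\label{sec:ttp}

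We now return to the asymptotic regime of \citet{yang}. Constants in this section may depend on all the fixed quantities below and on the sequence of radii.

\begin{assumption}[Fixed alternative and matched controls]
\label{ass:fixed}
Outcomes lie in a closed subset of $\R^d$. The kernel is fixed, bounded, continuous and characteristic. The test levels and the ratios $m/n,\ell/n\in(0,1]$ are fixed, and resampling quantiles are computed without Monte Carlo error. The distributions $Q_h=Q_c\ne Q_t$ are fixed and mutually absolutely continuous.
\end{assumption}

With $f$ and $R$ as in \eqref{eq:tilt}, let $w=\xi_R-\xi_{Q_c}$ and $D_*=\|w\|=D(R,Q_c)>0$. We call the alternative \emph{non-aligned} if there are no $a\in\R$ and $b>0$ such that $f=a+bw$ holds $R$-almost surely. Since $w$ is bounded, every alternative with essentially unbounded $f$ is non-aligned. Let $\bM$ be the Type-II error of the MMD test. Let $\bT$ be that of equivalence TTP with deterministic radii $\theta_n$, using either causality test.

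\begin{theorem}[Type-II error of equivalence TTP]
\label{thm:ttp}
Under Assumption~\ref{ass:fixed}, the following hold for all large $n$.
\begin{enumerate}
\item If $\limsup_n\theta_n<D_*$, then $\bT\ge(1-e^{-cn})\,\bM$.
\item If $\liminf_n\theta_n\ge D_*$ and the alternative is non-aligned, then $\bT\ge e^{cn}\,\bM$.
\end{enumerate}
Consequently, at a non-aligned alternative, $\liminf_n\bT/\bM\ge1$ for every sequence of radii.
\end{theorem}

The proof is in Appendix~\ref{pf:ttp}. For any fixed positive radius the controls are merged with probability tending to one. Part~1 holds because they are almost never merged on the samples where the MMD test fails. The theorem also covers the shrinking radii suggested by \citet{yang}.

In contrast, guided partial permutation gains at every fixed smooth alternative.

\begin{corollary}[Pointwise improvement]
\label{cor:point}
Suppose that Assumption~\ref{ass:fixed} holds on $[0,1]^d$, and that $\mathbf Q\in\cP(0)$ with $s>d/2$. Then $\beta(\phi_{\tau_0},\mathbf Q)\le e^{-c\sqrt n}\,\bM$ for all large $n$. If the alternative is non-aligned, the same holds with $\bT$ in place of $\bM$, for every sequence of radii.
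\end{corollary}

The proof is in Appendix~\ref{pf:point}.

\begin{remark}[A normal mean shift]
Let $Q_h=Q_c=\mathcal N(0,1)$, $Q_t=\mathcal N(\mu,1)$ and $k(x,y)=e^{-(x-y)^2/2}$. Then $f$ is unbounded, $R=\mathcal N(\lambda\mu,1)$ and $D_*^2=(2/\sqrt3)(1-e^{-\lambda^2\mu^2/6})$. The experiments of \citet{yang} include $\lambda=2/3$, $|\mu|=0.4$ and $\theta=0.4$. These values give $D_*\approx0.12$, so part~2 of Theorem~\ref{thm:ttp} applies as the sample sizes grow. This does not contradict the gains that they observe at moderate power.
\end{remark}

\section{Discussion}
\label{sec:discussion}

When the Type-II error is small, historical controls help a valid test by indicating which contrast between the arms to examine. They do so through their difference from the pooled trial sample, and a rule that borrows only when the samples agree cannot use this information. Theorem~\ref{thm:lower} bounds what any other rule can extract.

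Several questions remain. We have not treated $s=d/2$, removed the additive $\log m$, or found sharp constants. Our upper bounds measure drift in Hellinger distance. The lower bounds carry over to the weaker MMD of a bounded kernel, but need not be sharp for it. Algorithm~\ref{alg} requires $s$ and searches over large nets, so it shows attainability and is not meant for routine use. A computationally efficient kernel version would be valuable.

\appendix

\section{Auxiliary results}

\subsection{Standard tools}
\label{app:tools}

The variance of $S(g)$ under $\Pr^\pi$ is $\hat\sigma^2(g)=mn\|g\|_Z^2/(N-1)$. Thus $\hat\sigma$ is a seminorm, $\hat\sigma(g)\le\sqrt m\,\|g\|_Z$ and $\E_0\hat\sigma^2(g)=\sigma^2(g)$. We use four published facts.

\begin{enumerate}
\item[(F1)] A sum of independent centred variables bounded by $b$, with total variance $v$, exceeds $\sqrt{2vx}+bx/3$ with probability at most $e^{-x}$ \citep[Theorem 2.10]{blm}. The proof bounds the moment generating function, which does not increase under sampling without replacement \citep[Theorem 4]{hoeffding}. By \eqref{eq:S}, for $\|g\|_\infty\le2$,
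\[
{\Pr}^\pi\big\{S(g)>\sqrt{2mx}\,\|g\|_Z+2x\big\}\le e^{-x},
\qquad \E^\pi e^{S(g)}\le e^{Cm\|g\|_Z^2}.
\]
\item[(F2)] Let $X_i$ be independent centred vectors in $\R$ or $\R^2$ whose sum has identity covariance. On convex sets, the law of the sum is within $C\sum_i\E|X_i|^3$ of the standard normal law \citep{bentkus}. For $\|g\|_\infty\le1$, the distribution function of $S(g)/\sigma(g)$ under $\Pr_0$ is therefore within $C/\sigma(g)$ of $\Phi$. The same holds under $\Pr^\pi$ with $\hat\sigma$ in place of $\sigma$ \citep{bolthausen}.
\item[(F3)] A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ \citep[Theorem 6.10]{blm}.
\item[(F4)] For $0<u\le1$, the class $\cF$ has a $u$-net of log-cardinality at most $Cu^{-p}$ \citep[Theorem 2.7.1]{vdv}.
\end{enumerate}

\begin{lemma}
\label{lem:jensen}
Let $P_0,P_1$ be probability measures, $\phi$ a test with $a=P_0(1-\phi)>0$, and $V\in L^2(P_0)$. Then
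\begin{align}
\log P_0\big[(1-\phi)e^V\big]&\ge\log a+P_0V-\sqrt{\Var_{P_0}(V)/a},\label{eq:jensen}\\
-\log P_1(1-\phi)&\le\{\KL(P_0\|P_1)+\log2\}/a.\label{eq:kl}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:jensen}, apply Jensen's inequality under $(1-\phi)\,dP_0/a$, and bound $P_0[(1-\phi)(V-P_0V)]$ by the Cauchy--Schwarz inequality. For \eqref{eq:kl}, data processing gives $\KL(P_0\|P_1)\ge-\log2-a\log P_1(1-\phi)$.
\end{proof}

\begin{lemma}
\label{lem:quantile}
If $\|g\|_\infty\le1$ and $0\le\eta\le\alpha/2$, then for all data
\[
q_{\alpha-\eta}(g)\le z\hat\sigma(g)+C(1+\eta\sqrt m).
\]
If $g$ is non-random, then also $\E_0e^{2z\hat\sigma(g)}\le Ce^{2z\sigma(g)}$.
\end{lemma}

\begin{proof}
Let $z'=\Phi^{-1}(1-\alpha+\eta)\le z+C\eta$. If $\hat\sigma\ge K$ for a large constant $K$, then (F2) gives
\[
{\Pr}^\pi\{S(g)>z'\hat\sigma+K\}\le\alpha-\eta-cK/\hat\sigma+C/\hat\sigma\le\alpha-\eta .
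\]
If $\hat\sigma<K$, Chebyshev's inequality gives $q_{\alpha-\eta}(g)\le C$. Since $\hat\sigma\le\sqrt m$, the first claim follows. The second follows from (F3), because $\hat\sigma(g)$ is a convex $1$-Lipschitz function of $(g(Z_i))_{i\le N}$ with mean at most $\sigma(g)$.
\end{proof}

\subsection{Estimating the effect under the null configuration}

\begin{lemma}
\label{lem:est}
Let $\varepsilon_0<1$ and $\mathbf Q\in\cP(\delta)$. For all $x\ge0$,
\[
{\Pr}_0\big\{\|\hat f-f\|_Z^2>C(\varepsilon_\delta^2+x/\ell_*)\big\}\le e^{-x}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tilt}, $v_*=dQ_c/dR=e^{a-\lambda f}$ for some $|a|\le1$. This function and all members of $\cV$ take values in $[e^{-2},e^2]$, and some $v_0\in\cV$ has $\|v_0-v_*\|_\infty\le C\varepsilon_0$. By (F4) and $\varepsilon_0^{2+p}\ge1/\ell_*$,
\[
y:=\{x+\log(6|\cV|)\}/\ell_*\le x/\ell_*+C\varepsilon_0^2 .
\]

For $v\in\cV$, put $h=v-v_*$ and let $\|h\|_R$ be its $L^2(R)$ norm. Then
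\[
\E_0\{\mathcal L(v)-\mathcal L(v_*)\}=\|h\|_R^2-2(Q_h-Q_c)h .
\]
Write $\sqrt{q_h}=\sqrt{q_c}+r$ for the densities of $Q_h$ and $Q_c$, so that $\int r^2\le2\delta^2$. Expanding the square and using the Cauchy--Schwarz inequality gives
\[
|(Q_h-Q_c)h|\le C(\delta\|h\|_R+\delta^2),\qquad Q_hh^2\le C(\|h\|_R^2+\delta^2).
\]
Consider the averages of $v^2-v_*^2$ and of $h^2$ over the $Z_i$, and the average of $h$ over the $H_j$. Each has at least $\ell_*$ independent bounded terms, with variances at most $C(\|h\|_R^2+\delta^2)$. By (F1) and a union bound, with probability at least $1-e^{-x}$, all of them are within $C\{\sqrt y(\|h\|_R+\delta)+y\}$ of their means, for all $v\in\cV$. On this event,
\[
\big|\mathcal L(v)-\mathcal L(v_*)-\|h\|_R^2\big|\le\tfrac12\|h\|_R^2+C(\delta^2+y),
\qquad
\frac1N\sum_i h(Z_i)^2\le2\|h\|_R^2+C(\delta^2+y).
\]
Since $\mathcal L(\hat v)\le\mathcal L(v_0)$, the first inequality gives $\|\hat v-v_*\|_R^2\le C(\varepsilon_\delta^2+y)$. The second gives the same bound for the empirical norm. Finally, $\lambda\|\hat f-f\|_Z=\|\log\hat v-\log v_*\|_Z$, and the logarithm is Lipschitz on $[e^{-2},e^2]$.
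\end{proof}

\section{Main proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\label{pf:oracle}

Write $\sigma=\sigma(f)\le\sqrt m$. The test $\ind\{S(f)>q_\alpha(f)\}$ is valid. By \eqref{eq:com} and Lemma~\ref{lem:quantile}, $e^I\beta^*\le\E_0e^{q_\alpha(f)}\le Ce^{z\sigma}$.

Conversely, let $\phi$ be valid. If $\sigma\ge K$ for a large constant $K$, then (F2) gives $\Pr_0\{S(f)>z\sigma-K\}\ge\alpha+1/\sigma$. As $\E_0\phi\le\alpha$, it follows that $\E_0[(1-\phi)e^{S(f)}]\ge e^{z\sigma-K}/\sigma$. If $\sigma<K$, then \eqref{eq:jensen} bounds this expectation below by a positive constant. In both cases \eqref{eq:com} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

We use a hypercube of perturbations in the manner of \citet{ingster}. Let $P$ be uniform on $[0,1]^d$. Fix a nonzero smooth $\psi$ with compact support in the open cube, with $\|\psi\|_\infty\le1$, that changes sign under $x_1\mapsto1-x_1$. For $0<\epsilon\le\epsilon_1$, divide the cube into $J=\lfloor(\epsilon_1/\epsilon)^{1/s}\rfloor^d\asymp\epsilon^{-p}$ equal cubes. Let $\psi_j$ be the copy of $\psi$ on the $j$th cube, with the same height, and set
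\[
f_\omega=\epsilon\sum_{j=1}^J\omega_j\psi_j,\qquad\omega\in\{-1,1\}^J .
\]
If the constant $\epsilon_1\le1$ is small enough, then $f_\omega\in\cF$. Under $P$, the law of $f_\omega$ is symmetric, does not depend on $\omega$, and has variance of order $\epsilon^2$. Fix a valid test $\phi$.

\paragraph{Step 1.}
We show that, for a small constant $c_0$,
\begin{equation}
\cR(\phi,\delta)\ge cm\epsilon^2-C\qquad\text{when }\epsilon=c_0\min(u_m,\varepsilon_\delta).
\label{eq:step1}
\end{equation}
The mixtures below are of the kind used by \citet{gerber}. Let $dP_\omega\propto e^{f_\omega}dP$. Choose the configurations $(Q_c,Q_h,Q_t)$ and an integer $M$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Case & Alternative & Null & $M$\\
\midrule
$\delta\ge\varepsilon_0$ & $(P_\omega,P,P)$ & $(P,P,P)$ & $0$\\
$\delta<\varepsilon_0$, $\ell\le n$ & $(P_\omega,P_\omega,P)$ & $(P,P_\omega,P)$ & $\ell$\\
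$\delta<\varepsilon_0$, $\ell>n$ & $(P,P,P_\omega)$ & $(P_\omega,P,P_\omega)$ & $n$\\
\bottomrule
\end{tabular}
\end{center}
The alternatives lie in $\cP(\delta)$; in the first case this is because $\Hel(P_\omega,P)\le C\epsilon\le\delta$. Considering $\ell_*\le m$ and $\ell_*>m$ separately shows that $\min(u_m,\varepsilon_0)^{2+p}\le4/(m+\ell_*)$. Hence, in all three cases,
\[
b:=(m+M)\epsilon^2/J\le C(m+M)\epsilon^{2+p}\le Cc_0^2 .
\]

Let $\bar P_1$ and $\bar P_0$ be the laws of the data under the alternative and the null, with $\omega$ uniform. The historical and treated samples have the same joint law under both. Reveal them first, and then reveal the current controls one at a time. Under one mixture, the next control has conditional law $P$. Under the other, its conditional density on the $j$th cube is
\[
\tilde q=\frac{\cosh(\epsilon\psi_j)+\tanh(T_j)\sinh(\epsilon\psi_j)}{Pe^{f_\omega}} .
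\]
Here $T_j$ is the sum of $\epsilon\psi_j$ over the revealed observations that follow $P_\omega$ in that mixture. There are at most $m+M$ of them. The formula holds because the normalizer does not depend on $\omega$, so that the posterior of $\omega$ is proportional to $\prod_je^{\omega_jT_j}$.

We have $\tilde q\ge e^{-2}$, and $|\tilde q-1|\le C(\epsilon^2+\epsilon|T_j|)$ on the $j$th cube. The Kullback--Leibler divergence is at most the chi-squared divergence. In either direction, the divergence between the two conditional laws is therefore at most $C\epsilon^2(\epsilon^2+J^{-1}\sum_jT_j^2)$.

Under $\bar P_0$ and given $\omega$, the observations are independent with laws $P$ or $P_\omega$. Under both laws, $|\E\psi_j|\le C\epsilon/J$ and $\E\psi_j^2\le C/J$. Thus $\E T_j^2\le C(b+b^2)$, and the chain rule gives
\[
\KL(\bar P_0\|\bar P_1)\le Cm\epsilon^2(\epsilon^2+b+b^2)\le Cc_0^2\,m\epsilon^2 .
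\]
By \eqref{eq:kl} with $a\ge1/2$, one of the alternatives satisfies $-\log\beta(\phi,\mathbf Q)\le Cc_0^2m\epsilon^2+C$.

For this alternative, $f=\pm f_\omega$ and $dR/dP\in[e^{-2},e^2]$, so $\Var_Rf\asymp\epsilon^2$. Centring $f$ under $R$ does not change $I$. After centring, the second term of $I$ is nonnegative by Jensen's inequality. The first is at least $cm\Var_Rf$, since $e^t\ge1+t+ct^2$ for $|t|\le2$ and $\lambda\ge1/2$. Proposition~\ref{prop:oracle} now gives
\[
-\log\beta^*(\mathbf Q)\ge cm\epsilon^2-z\sqrt m\,\epsilon-C\ge c'm\epsilon^2-C',
\]
where $c'$ does not depend on $c_0$. Taking $c_0$ small proves \eqref{eq:step1}.

\paragraph{Step 2.}
Let $p<2$. We show that, for a small constant $c_1$ and a large constant $C_1\ge2$,
\begin{equation}
\cR(\phi,\delta)\ge cG-C,\quad G:=\sqrt m\,\epsilon^{1-p/2},
\qquad\text{when }\epsilon=c_1\varepsilon_\delta\ge C_1u_m .
\label{eq:step2}
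\end{equation}
Define $Q_c^\omega$ and $Q_t^\omega$ by \eqref{eq:tilt} with $R=P$ and $f=f_\omega$. Then $I$ does not depend on $\omega$. If $\delta\ge\varepsilon_0$, take $Q_h=P$ and $M=0$. Otherwise, take $Q_h=Q_c^\omega$ and $M=\ell$. For small $c_1$, the resulting configurations $\mathbf Q_\omega$ lie in $\cP(\delta)$. In the second case, $\varepsilon_0\ge2u_m$ forces $\ell=\ell_*<m$, and so $\ell\varepsilon_0^{1+p/2}\le\sqrt{2m}$. In both cases,
\begin{equation}
M\le m,\qquad M\epsilon^2\le\sqrt2\,c_1G,\qquad
\sqrt m\,\epsilon\le c_1^{p/2}G,\qquad
J\le C\epsilon^{-p}=CG(u_m/\epsilon)^{1+p/2}\le CG/C_1 .
\label{eq:small}
\end{equation}

For the rest of this step, expectations refer to the null configuration $(P,P,P)$. The log-likelihood ratio of $\mathbf Q_\omega$ is $S(f_\omega)-I+L_\omega$, where $L_\omega=\sum_{i\le M}\log(dQ_c^\omega/dP)(H_i)$. The law of $L_\omega$ does not depend on $\omega$. Its mean is at least $-M\epsilon^2$ and its variance is at most $M\epsilon^2$. Let $\hat\omega$ maximize $S(f_\omega)$, and put
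\[
V=S(f_{\hat\omega})+L_{\hat\omega}=\epsilon\sum_j|S(\psi_j)|+L_{\hat\omega}.
\]
The two terms are independent, because $\hat\omega$ depends only on the trial data. Keeping only the term $\hat\omega$ in the sum of likelihood ratios gives
\begin{equation}
\max_\omega\beta(\phi,\mathbf Q_\omega)\ge2^{-J}\sum_\omega\beta(\phi,\mathbf Q_\omega)\ge2^{-J}e^{-I}\,\E\big[(1-\phi)e^V\big].
\label{eq:keep}
\end{equation}

We have $\E S(\psi_j)^2\asymp m/J$. Since $J\le Cu_m^{-p}\le Cm$, also
\[
\E S(\psi_j)^4\le3\{\E S(\psi_j)^2\}^2+m/J\le C(m/J)^2 .
\]
H\"older's inequality yields $\E|S(\psi_j)|\ge c\sqrt{m/J}$. Hence $\E V\ge c_2G-M\epsilon^2$, where $c_2>0$ does not depend on $c_1$ or $C_1$. Changing one control changes $\max_\omega S(f_\omega)$ by at most $2\lambda\epsilon$, and changing one treated outcome changes it by at most $2(1-\lambda)\epsilon$. The Efron--Stein inequality therefore gives $\Var V\le Cm\epsilon^2$. Combining \eqref{eq:keep}, \eqref{eq:jensen} and Proposition~\ref{prop:oracle},
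\[
\cR(\phi,\delta)\ge c_2G-M\epsilon^2-C\sqrt m\,\epsilon-J\log2-C .
\]
By \eqref{eq:small}, this proves \eqref{eq:step2} for small $c_1$ and large $C_1$.

\paragraph{Step 3.}
If $p<2$ and $c_1\varepsilon_\delta\ge C_1u_m$, the theorem is \eqref{eq:step2}. Otherwise $\Gamma(\varepsilon_\delta)\le Cm\min(u_m,\varepsilon_\delta)^2$, and it follows from \eqref{eq:step1}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}

The function $\hat f$ and the seminorm $\|\cdot\|_Z$ do not change when the trial outcomes are permuted. By (F1), line~2 of Algorithm~\ref{alg} rejects with $\Pr^\pi$-probability at most $\sum_j|\cG_j|^2e^{-x_j}\le\eta$. Line~3 rejects with probability at most $\alpha-\eta$. Thus $\phi_\tau$ is valid.

Fix $\mathbf Q\in\cP(\delta)$. Write $U=\|f-\hat f\|_Z\le2$, $q=q_{\alpha-\eta}(\hat f)$ and $\Lambda=\log(1/\tau)\le\log m$. Define
\[
\Psi(u)=\Gamma(u)+u\sqrt{m\Lambda}\;\ind\{p<2\}.
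\]

\paragraph{Step 1.}
We show that, for all data,
\begin{equation}
\E^\pi\big[(1-\phi_\tau)e^{S(f)}\big]\le e^{q+C\Psi(U)} .
\label{eq:cond}
\end{equation}
When the test accepts, $S(f)\le q+S(f-\hat f)$. If $U\le u_m$, then \eqref{eq:cond} follows from (F1), because $\Gamma(U)=mU^2$.

Suppose that $U>u_m$. Let $j_0$ be the smallest $j\ge0$ with $2^{-j}\le U$. Then $j_0\le j_*$ and $U\le2^{1-j_0}$. Let $f_j$ and $\hat f_j$ be nearest points to $f$ and $\hat f$ in $\cG_j$, and write
\[
f-\hat f=(f_{j_0}-\hat f_{j_0})+\sum_{j=j_0+1}^{j_*}\big\{(f_j-f_{j-1})+(\hat f_{j-1}-\hat f_j)\big\}+r,
\qquad\|r\|_\infty\le2u_m .
\]
Each difference at level $j$ is between members of $\cG_j$ and has seminorm at most $4\cdot2^{-j}$. Also $x_j\le C(2^{jp}+\Lambda)$. When line~2 does not reject, it follows that
\begin{align*}
S(f-\hat f-r)&\le C\sum_{j=j_0}^{j_*}\big(2^{-j}\sqrt{mx_j}+x_j\big)\\
&\le C\Big\{\sqrt m\sum_{j=j_0}^{j_*}2^{j(p/2-1)}+U\sqrt{m\Lambda}+2^{j_*p}+(j_*+1)\Lambda\Big\}.
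\end{align*}
The geometric sum is dominated by its first term if $p<2$ and by its last term if $p>2$. In both cases it contributes at most $C\Gamma(U)$. The last two terms are at most $Cm^{p/(2+p)}=C\Gamma(u_m)\le C\Gamma(U)$. If $p>2$, the same bound holds for $U\sqrt{m\Lambda}$. Finally, $\E^\pi e^{S(r)}\le e^{Cmu_m^2}\le e^{C\Gamma(U)}$ by (F1). This proves \eqref{eq:cond}.

\paragraph{Step 2.}
We show that, for every constant $K$, there is a constant $C$ with
\begin{equation}
\log\E_0e^{K\Psi(U)}\le C\{1+\Psi(\varepsilon_\delta)\}.
\label{eq:mgf}
\end{equation}
If $\varepsilon_0=1$, this follows from $U\le2$. Otherwise, Lemma~\ref{lem:est} gives $U\le C(\varepsilon_\delta+W)$ for a variable $W\ge0$ with $\Pr_0(\ell_*W^2>x)\le e^{-x}$. Then $\E_0e^{\ell_*W^2/2}\le2$ and $\Psi(U)\le C\{\Psi(\varepsilon_\delta)+\Psi(W)\}$. It therefore suffices to prove that, for every constant $K\ge1$,
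\begin{equation}
K\Psi(u)\le\ell_*u^2/2+C\Gamma(\varepsilon_0)\qquad\text{for all }u\ge0 .
\label{eq:young}
\end{equation}
We use two consequences of \eqref{eq:eps}:
\begin{equation}
\varepsilon_0^{2+p}\ge1/\ell_*,\qquad\varepsilon_0^{1+p/2}\ge\sqrt m/\ell_* .
\label{eq:two}
\end{equation}

Let $p>2$. If $\ell_*\ge2Km$, then \eqref{eq:young} follows from $\Gamma(u)\le mu^2$. Otherwise \eqref{eq:two} gives $\varepsilon_0\ge cu_m$, and so $\Gamma(u)\le\Gamma(u_m)\le C\Gamma(\varepsilon_0)$.

Let $p<2$. If $u\ge4K\varepsilon_0$, then $K\Gamma(u)\le K\sqrt m\,u^{1-p/2}\le\ell_*u^2/4$ by \eqref{eq:two}. If $u<4K\varepsilon_0$, then $\Gamma(u)\le16K^2\Gamma(\varepsilon_0)$. Moreover,
\[
Ku\sqrt{m\Lambda}\le\ell_*u^2/4+K^2m\Lambda/\ell_* .
\]
Since $\tau\ge\varepsilon_0$, we have $\Lambda\le C\varepsilon_0^{-p}$. The two inequalities in \eqref{eq:two} show that $m\varepsilon_0^{-p}/\ell_*$ is at most each of the two terms defining $\Gamma(\varepsilon_0)$. This proves \eqref{eq:young}.

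\paragraph{Step 3.}
We have $\hat\sigma(\hat f)\le\hat\sigma(f)+\sqrt m\,U$, and $\sqrt m\,U\le C\{1+\Gamma(U)\}$ by \eqref{eq:Gamma} and $U\le2$. As $\tau\sqrt m\ge1$, Lemma~\ref{lem:quantile} gives $q\le z\hat\sigma(f)+C\{\tau\sqrt m+\Gamma(U)\}$. The trial outcomes are exchangeable under $\Pr_0$. By \eqref{eq:com}, \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\[
e^I\beta(\phi_\tau,\mathbf Q)\le e^{C\tau\sqrt m}\big(\E_0e^{2z\hat\sigma(f)}\big)^{1/2}\big(\E_0e^{C\Psi(U)}\big)^{1/2}
\le\exp\big[z\sigma(f)+C\{\tau\sqrt m+\Psi(\varepsilon_\delta)\}\big].
\]
The last step uses Lemma~\ref{lem:quantile} and \eqref{eq:mgf}. The lower bound in Proposition~\ref{prop:oracle} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
\label{pf:rate}

For $u\in(0,1]$ and $\tau=\max(u,m^{-1/2})$, we have
\[
\tau\sqrt m+u\sqrt{m\log(1/\tau)}\le C\{\Gamma(u)+\log m\}.
\]
For $u\le u_m$, this follows from $ab\le a^2+b^2$. For $u>u_m$, the left side is at most $C\sqrt m\,u\sqrt{1+\log(1/u)}$. This is at most $C\sqrt m\,u^{1-p/2}$ if $p<2$, and at most $C\sqrt m\le C\Gamma(u)$ if $p>2$. Taking $u=\varepsilon_\delta$, the bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

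If $p<2$, then $\Gamma(\varepsilon_\delta)=o(\sqrt m)$ exactly when $\varepsilon_\delta\to0$. If $p>2$, then $\Gamma(\varepsilon_\delta)=o(mu_m^2)$ exactly when $\varepsilon_\delta=o(u_m)$. By \eqref{eq:eps} and $n\ge m$, these are the stated conditions. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
\label{pf:price}

Divide the cube into $2^d$ cubes, and let $f=a\psi_1$ and $g=a\psi_2$ in the notation of Appendix~\ref{pf:lower}. For $u\in\{0,\delta\}$, define $Q_c^u$ and $Q_t^u$ by \eqref{eq:tilt} with $R=P$ and effect $f+ug$. Put $\mathbf Q_u=(Q_c^u,Q_c^0,Q_t^u)$. If the constant $a>0$ is small, then $\mathbf Q_u\in\cP(u)$. Both alternatives have the same null configuration $(P,Q_c^0,P)$ in \eqref{eq:com}. Under it, $S(f)$ and $S(g)$ are uncorrelated, with a common standard deviation $\sigma\asymp\sqrt m$. For small $c$, the assumption on $\tau$ forces $m\ge3$, so that $\tau\ge m^{-1/2}$.

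The regret bound at $\mathbf Q_0$ and Proposition~\ref{prop:oracle} give $\E_0[(1-\phi)e^{S(f)}]\le Ce^{z\sigma+\tau\sqrt m}$. Let $\mathcal A=\{S(f)>z\sigma+2\tau\sqrt m\}$. Then
\[
\E_0[(1-\phi)\ind_{\mathcal A}]\le Ce^{-\tau\sqrt m}\le C/m\le C\tau ,
\]
while $\Pr_0(\mathcal A)\ge\alpha-C\tau$ by (F2). The test thus spends almost all of its level on $\mathcal A$, and validity implies $\E_0[\phi\ind_{\mathcal A^c}]\le C\tau$.

Put $t=\frac12\sqrt{\log(1/\tau)}$ and
\[
\mathcal E=\{(z-\delta)\sigma\le S(f)\le z\sigma,\ S(g)\ge t\sigma\}\subset\mathcal A^c .
\]
By (F2) in dimension two, $\Pr_0(\mathcal E)\ge c\delta e^{-t^2}-Cm^{-1/2}\ge c\tau^{3/4}-C\tau$. Hence $\E_0[(1-\phi)\ind_{\mathcal E}]\ge\tau$ when $\tau$ is small. On $\mathcal E$ we have $S(f+\delta g)\ge\sigma(z-\delta+\delta t)$, whereas $\sigma(f+\delta g)\le(1+\delta)\sigma$. By \eqref{eq:com} and Proposition~\ref{prop:oracle} at $\mathbf Q_\delta$,
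\[
\cR(\phi,\delta)\ge\delta\sigma(t-1-z)-\log(1/\tau)-C .
\]
Since $\delta\sqrt m\ge\tau^{-1/2}$, the right side is at least $\delta\sigma t/2$ when $\tau$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:ttp}}
\label{pf:ttp}

\paragraph{Critical values.}
Let $\hat\xi_c,\hat\xi_h,\hat\xi_t$ be the empirical embeddings, $\hat\xi_Z=(1-\lambda)\hat\xi_c+\lambda\hat\xi_t$ and $B_n=\hat\xi_t-\hat\xi_c$. Because the kernel is bounded, the second moment of $\|B_n\|$ is at most $C/n$ under permutation and under the partial bootstrap. The same bound holds for the bootstrap variable in the fusion test. Markov's inequality gives the following, for all data.
\begin{enumerate}
\item[(a)] The MMD test accepts only if $\|B_n\|\le C/\sqrt n$.
\item[(b)] The controls are merged only if $D(Q_c^m,Q_h^\ell)<\theta_n$. They are merged whenever $D(Q_c^m,Q_h^\ell)<\theta_n-C/\sqrt n$.
\item[(c)] After merging, the causality test accepts whenever
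\begin{equation}
a_1\|B_n\|^2+a_2\langle\hat\xi_Z-\hat\xi_h,B_n\rangle<-C/\sqrt n,
\label{eq:accept}
\end{equation}
for constants $a_1\in\R$ and $a_2>0$.
\end{enumerate}
To verify (c), put $\kappa=1-\lambda(1-\gamma)>0$. The partial permutation statistic equals $\|(1-\gamma)(\hat\xi_Z-\hat\xi_h)+\kappa B_n\|^2$. Subtracting the permutation-invariant term $(1-\gamma)^2\|\hat\xi_Z-\hat\xi_h\|^2$ leaves the left side of \eqref{eq:accept}, with $a_1=\kappa^2$ and $a_2=2\kappa(1-\gamma)$. The statistic $\Delta/\sqrt n$ has the same form, with $a_1=2\kappa-1$ and $a_2=2(1-\gamma)$. Either form is at most $C\|B_n\|$ in absolute value, so its resampling quantile is at least $-C/\sqrt n$.

\paragraph{Part 1.}
For a triple of distributions, let
\[
\cK(A_c,A_h,A_t)=m\KL(A_c\|Q_c)+\ell\KL(A_h\|Q_c)+n\KL(A_t\|Q_t).
\]
Neither $\cK/n$ nor $I/n$ depends on $n$. We use Sanov's theorem for independent samples \citep[Theorem 6.2.10 and Exercise 4.2.7]{dz}. It states that $\cK/n$ has weakly compact level sets, and that the empirical triple lies in a weakly closed set $F$ with probability at most $\exp\{-\inf_F\cK+o(n)\}$.

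Choose $\theta<D_*$ with $\theta_n\le\theta$ for large $n$. The sets
\[
F_t=\{D(A_c,A_t)\le t,\ D(A_c,A_h)\le\theta\}
\]
are weakly closed, since the kernel is bounded and continuous. Compactness of the level sets implies that $\inf_{F_t}\cK/n\to\inf_{F_0}\cK/n$ as $t\downarrow0$, and that the last infimum is attained. On $F_0$ we have $A_c=A_t$, because the kernel is characteristic. By \eqref{eq:tilt}, whenever the left side is finite,
\[
\cK(A,A_h,A)=I+N\KL(A\|R)+\ell\KL(A_h\|Q_c).
\]
This equals $I$ only at $(R,Q_c,R)$, which is not in $F_0$. By (a) and (b), for large $n$,
\[
\Pr(\text{the MMD test accepts and the controls are merged})\le e^{-I-cn}.
\]
Dropping the second constraint from $F_t$, the same argument gives $\bM\le e^{-I+o(n)}$, as in \citet{zhu}.

By \eqref{eq:tilt}, $f$ has finite exponential moments near zero under $R$. Hence \eqref{eq:com} and \eqref{eq:jensen} give $\bM\ge e^{-I-C\sqrt n}$. TTP accepts whenever the MMD test accepts and the controls are not merged. Therefore $\bT\ge\bM-e^{-I-cn}$, which proves part~1.

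\paragraph{Part 2.}
We construct a triple with $\cK<I$ under which TTP accepts. Neither $f$ nor $w$ is $R$-almost surely constant, the latter because $Rw-Q_cw=D_*^2>0$. Let $\tilde f$ and $\tilde w$ be their standardized versions under $R$. Non-alignment means that $R(\tilde f\tilde w)<1$. Thus $\tilde f-\tilde w$ has positive covariance with $f$ and negative covariance with $w$. Truncating and recentring it gives a bounded function $u$ with
\[
Ru=0,\qquad R(uf)>0,\qquad R(uw)<0 .
\]
Let $\zeta=\int k(\cdot,x)u(x)\,dR(x)$ and fix $K>\|\zeta\|/D_*$. For small $t>0$, define
\[
dA_c=(1-\lambda tu)\,dR,\qquad dA_t=\{1+(1-\lambda)tu\}\,dR,\qquad A_h=(1-Kt)Q_c+KtR .
\]

We claim that $\KL(A_h\|Q_c)=o(t)$. Let $\rho=dR/dQ_c$ and $\varphi(x)=x\log x-x+1$. The ratio $\varphi(1+Kt(\rho-1))/(Kt)$ tends to zero pointwise. By convexity it is at most $\varphi(\rho)$, whose $Q_c$-integral is $\KL(R\|Q_c)<\infty$. Dominated convergence proves the claim. Also, $\KL(A_c\|R)$ and $\KL(A_t\|R)$ are $O(t^2)$. It follows from \eqref{eq:tilt} that
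\[
\cK(A_c,A_h,A_t)=I-m\lambda t\,R(uf)+n\,o(t).
\]
Furthermore, $D(A_c,A_h)\le(1-Kt)D_*+t\|\zeta\|<D_*$. Under $(A_c,A_h,A_t)$, the left side of \eqref{eq:accept} converges in probability to
\[
a_1t^2\|\zeta\|^2+a_2t(1-Kt)R(uw).
\]
Fix $t$ so small that this limit is negative and $\cK\le I-cn$. By (b) and (c), TTP merges and accepts with probability tending to one under this triple. Now \eqref{eq:kl} gives $-\log\bT\le I-cn+o(n)$. Together with $\bM\le e^{-I+o(n)}$, this proves part~2.

Both parts hold along subsequences. Every subsequence of $(\theta_n)$ has a further subsequence that converges in $[0,\infty]$, and one of the two parts applies to it. This proves the final claim. \qed

\subsection{Proof of Corollary~\ref{cor:point}}
\label{pf:point}

Choose $g\in\{w,-w\}$ whose covariance with $f$ under $R$ is not positive. By (a) in Appendix~\ref{pf:ttp}, the MMD test accepts only if $S(g)=m\lambda\langle g,B_n\rangle\le K\sigma(g)$, for a constant $K>0$. Under $\Pr_0$, the pair $(S(f)/\sigma(f),S(g)/\sigma(g))$ converges in law to a Gaussian pair $(Y_1,Y_2)$ with standard marginals and nonpositive correlation. Since $\Pr(Y_1\le z,\,Y_2>K)>0$, there is $c>0$ with
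\[
\Pr(Y_1\le z+c,\ Y_2\le K)<1-\alpha-c .
\]
The MMD test accepts with $\Pr_0$-probability at least $1-\alpha$. For large $n$, the event that it accepts and $S(f)>(z+c)\sigma(f)$ therefore has probability at least $c$. By \eqref{eq:com} and Proposition~\ref{prop:oracle}, $\log(\bM/\beta^*)\ge c'\sqrt n$. The regret of $\phi_{\tau_0}$ is $O(n^{d/(2s+d)})=o(\sqrt n)$ by Remark~\ref{rem:prop}, which proves the first claim. The second follows from Theorem~\ref{thm:ttp}. \qed

\end{document}
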